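# A Short Decoupling Proof of Zeroth-Order Convergence under Hessian Trace-Norm Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods minimize a function from its values alone, and their classical guarantees lose a factor of the dimension. Akiyama (2026) removed this factor for the two-point Gaussian method when the Hessian has trace norm at most $H$ at every point. The method then reaches stationarity at rate $\mathcal O(H/T)$ and converges linearly under the Polyak–Łojasiewicz (PL) condition, up to bias and noise terms. That proof uses averaging over a rotation group, a Bochner identity, mollification, and a separate sixth-moment estimate. We give a short proof that needs none of these. Its main step is to add an independent Gaussian vector $v$ to the search direction $u$ and use the independence of $u+v$ and $u-v$. We recover both theorems for the full range of step sizes, with smaller constants, and with four moments of the noise in place of six.

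## 1 Introduction

Zeroth-order (ZO) optimization replaces gradients by differences of function values. This makes it possible, for example, to fine-tune a language model without backpropagation (Malladi et al., 2023). For a general smooth objective on $\mathbb R^d$, the classical analysis needs $d$ times as many iterations as gradient descent (Nesterov & Spokoiny, 2017).

The factor $d$ can be avoided when the total curvature is small. This was shown first for convex quadratics (Yue et al., 2023) and for Hessians dominated by a common matrix of small trace (Malladi et al., 2023; Zhang et al., 2024). Akiyama (2026) then proved that a pointwise bound on the trace norm of the Hessian is enough.

The difficulty in that theorem is one of dependence. The direction $u$ has length about $\sqrt d$, and it is paired with a gradient evaluated at a point that depends on $u$. If the two vectors were independent, their inner product would be conditionally a one-dimensional Gaussian, and $d$ would never appear. One may therefore ask whether they can be made independent at an acceptable cost.

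They can. Under the trace-norm bound, Gaussian smoothing at radius $s$ changes the objective by at most $Hs^2/2$ everywhere. We may thus replace the ray through $u$ by the ray through $u+v$, averaged over an independent copy $v$. At a cost of the same order, we may then pair the gradient with $u-v$, which is independent of $u+v$.

The paper contributes the following.

- We derive the stationarity and PL theorems of Akiyama (2026) from one decoupling estimate (Lemma A.3), which controls both the finite-difference error and the Taylor remainder of the update. Beyond elementary facts, we use only Gaussian integration by parts and the Gaussian Poincaré inequality, both of which the original proof also uses.
- The argument gives slightly stronger statements at no extra cost. The bias and noise constants decrease, and a fourth moment of the noise suffices, whereas the original argument requires an order above four.

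## 2 Related Work

**Curvature conditions in zeroth-order analyses.** Yue et al. (2023) introduced the supremum of the Hessian trace norm as an effective dimension. The theorems proved here are those of Akiyama (2026). They also appear, with slightly larger constants, in the submission version of that paper (Anonymous, 2026), whose lemma numbers we use. The arXiv version treats the first-order cross term by integration by parts, but it still relies on rotation averaging and the Bochner identity. Peng et al. (2026) obtain the same order of query complexity under a pointwise bound on the positive Hessian eigenvalues, for the stochastic three-point method with exact values. Their guarantees for the two-point method assume a common dominating matrix.

**Gaussian decoupling and smoothing.** The identity $u^\top Au-v^\top Av=(u-v)^\top A(u+v)$ for symmetric $A$ is a classical way to decouple a Gaussian quadratic form; see de la Peña & Giné (1999) for the general theory. Pairing a gradient with an independent rotated Gaussian is also the idea behind the Maurey–Pisier proof of concentration (Pisier, 1986). Lemma A.3 adapts these devices to a Taylor remainder, at all radii at once. Lemma A.1 is the heat equation for Gaussian smoothing, and the first step of Lemma A.2 is the interpolation argument of Landau (1913). Derivatives along Gaussian rays can also be bounded through Meyer-type divergence inequalities (Chen et al., 2026). Those rest on Riesz transform estimates, and we do not use them.

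## 3 Preliminaries

We work in the setting of Akiyama (2026), with a weaker condition on the noise.

**Notation.** Vectors carry the Euclidean norm $\|\cdot\|$. The operator, Frobenius, and trace norms of a symmetric matrix $B$ are $\|B\|_{\mathrm{op}}$, $\|B\|_{\mathrm F}$, and $\|B\|_*$, the last being the sum of the absolute eigenvalues. For a real random variable $X$, let $\|X\|_p:=(\mathbb E|X|^p)^{1/p}$.

### 3.1 Problem Setting and Algorithm

The goal is to minimize $f\in C^2(\mathbb R^d)$, $d\ge1$, from noisy values. Fix a starting point $x_0$, a step size $h>0$, and a radius $\nu>0$.

**Two-point Gaussian estimator.** Iteration $t$ draws $u_t\sim\mathcal N(0,I_d)$ independently of the history $\mathcal F_t$, observes $y_t^\pm=f(x_t\pm\nu u_t)+\varepsilon_t^\pm$, and sets

$$x_{t+1}=x_t-h\tilde D_tu_t,\qquad \tilde D_t:=\frac{y_t^+-y_t^-}{2\nu}.\tag{1}$$

### 3.2 Assumptions

**Assumption 3.1** (Lower bound). The infimum $f^*$ of $f$ is finite.

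**Assumption 3.2** (Trace-norm bound). For some $H>0$,

$$\|\nabla^2f(x)\|_*\le H\qquad\text{for all }x\in\mathbb R^d.\tag{2}$$

We use (2) only through its consequences

$$|\operatorname{Tr}\nabla^2f(x)|\le H,\qquad \|\nabla^2f(x)\|_{\mathrm{op}}\le\|\nabla^2f(x)\|_{\mathrm F}\le H.\tag{3}$$

**Assumption 3.3** (Noise). For some $\sigma\ge0$ and all $t$, the error $e_t:=\frac12(\varepsilon_t^+-\varepsilon_t^-)$ satisfies

$$\mathbb E[e_t\mid\mathcal F_t,u_t]=0,\qquad \mathbb E[e_t^4\mid\mathcal F_t]\le\sigma^4.\tag{4}$$

The law of $e_t$ may otherwise depend on $u_t$ in any way. The original hypothesis $\mathbb E[e_t^6\mid\mathcal F_t]\le\sigma^6$ implies our moment bound with the same $\sigma$, by Jensen's inequality.

## 4 Convergence Analysis

We state the two convergence theorems and their iteration counts, and then describe the argument. Appendix A contains the complete proofs.

**Theorem 4.1** (Stationarity). *Under Assumptions 3.1 to 3.3, for every $\nu>0$, $0<h\le\frac1{100H}$, and $T\ge1$, the iterates (1) satisfy*

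$$\min_{0\le t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{2(f(x_0)-f^*)}{hT}+62\nu^2H^2+36Hh\frac{\sigma^2}{\nu^2}.\tag{5}$$

A linear rate needs one more hypothesis.

**Assumption 4.2** (PL condition). For some $\mu>0$,

$$\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f^*)\qquad\text{for all }x\in\mathbb R^d.\tag{6}$$

**Theorem 4.3** (Linear convergence). *If Assumption 4.2 is added to the hypotheses of Theorem 4.1, then for every $t\ge0$,*

$$\mathbb E[f(x_t)-f^*]\le(1-\mu h)^t(f(x_0)-f^*)+\frac1\mu\Big(31\nu^2H^2+18Hh\frac{\sigma^2}{\nu^2}\Big).\tag{7}$$

**Corollary 4.4** (Iteration complexity). *Let Assumptions 3.1 to 3.3 hold, write $\Delta:=f(x_0)-f^*$, and fix $\epsilon>0$. For $\eta$ specified below, take*

$$\nu^2=\frac{\eta}{124H^2},\qquad \frac1h=\max\Big\{100H,\ \frac{10^4H^3\sigma^2}{\eta^2}\Big\}.$$

*(i) With $\eta=\epsilon/2$, we have $\min_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\epsilon$ once*

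$$T\ge\frac{4\Delta}{h\epsilon}=\mathcal O\Big(\frac{H\Delta}\epsilon\Big(1+\frac{H^2\sigma^2}{\epsilon^2}\Big)\Big).$$

*(ii) Under Assumption 4.2 and with $\eta=\mu\epsilon$, we have $\mathbb E[f(x_T)-f^*]\le\epsilon$ once*

$$T\ge\frac1{\mu h}\log\frac{2\Delta}\epsilon=\mathcal O\Big(\frac H\mu\Big(1+\frac{H^2\sigma^2}{\mu^2\epsilon^2}\Big)\log\frac{2\Delta}\epsilon\Big).$$

**Remark 4.5** (Comparison of the statements). The constants $(62,36)$ in (5) replace $(78,56)$ in Akiyama (2026) and $(86,56)$ in the submission version. The constants $(31,18)$ in (7) replace $(39,28)$ and $(43,28)$. The range of step sizes is the same, so both versions of the original theorems follow, and the parameter choices made there remain valid.

**Remark 4.6** (Comparison of the proofs). We keep three ideas from the original proof: the decomposition of one step, the use of the Poincaré inequality for moments of the gradient, and integration along a ray to handle a random step length. The table shows what changes.

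| Quantity to bound | Original proof | This proof |
|---|---|---|
| Bias of the smoothed gradient | Haar average over $O(d-1)$, spectrum of the averaged Hessian, separate case $d\le2$ (its Lemmas A.2–A.4) | One Taylor inequality (Lemma A.2) |
| Remainder along a ray | Bochner identity for $C^3$ functions, then mollification (its Lemma A.5) | Independence of $u+v$ and $u-v$ (Lemma A.3) |
| Higher moment of the finite-difference error | Four further applications of the Poincaré inequality (its Lemma A.7) | Immediate from Lemma A.3 |

**Proof outline.** Let $\Phi$ be the first-order Taylor remainder of $f$ at the current iterate. The finite difference involves $\Phi(\pm\nu u)$, and the update involves $\Phi(\theta u)$ at the random radius $\theta=-h\tilde D_t$. We handle both through

$$\Phi(su)\ \approx\ \mathbb E_v\Phi(s(u+v))\ \approx\ \int_0^s\mathbb E_v\big[(u-v)^\top\nabla\Phi(r(u+v))\big]\,dr.$$

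For every $u$ and $s$, the two errors are at most $Hs^2/2$ and $Hs^2$, because both are integrals of the trace of the Hessian. The two vectors in the last inner product are independent, so its fourth moment is a constant multiple of that of $\|\nabla\Phi\|$. The Poincaré inequality bounds the latter without any factor of $d$.

## 5 Conclusion

One auxiliary Gaussian vector reduces the analysis of the two-point method to a moment bound on the gradient. The proof also separates the two roles of the curvature assumption. The trace of the Hessian bounds the cost of decoupling, and its Frobenius norm bounds the fluctuations of the gradient. In particular, Theorems 4.1 and 4.3 remain true with (3) in place of (2).

## A Proofs of Theorems 4.1 and 4.3

Let $u,v\sim\mathcal N(0,I_d)$ be independent, and let $\mathbb E_v$ denote integration over $v$ alone. If $F\in C^1(\mathbb R^d)$ and its gradient grow at most polynomially, then

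$$\mathbb E[u_iF(u)]=\mathbb E[\partial_iF(u)],\qquad \mathbb E[F(u)^2]\le(\mathbb EF(u))^2+\mathbb E\|\nabla F(u)\|^2.$$

These are Gaussian integration by parts and the Gaussian Poincaré inequality (Bakry et al., 2014, Section 4.1).

Assumption 3.2 is in force throughout. Fix $x\in\mathbb R^d$ and put

$$\Phi(z):=f(x+z)-f(x)-\nabla f(x)^\top z.$$

Then $\Phi(0)=0$, $\nabla\Phi(0)=0$, and $\nabla^2\Phi$ obeys (3). Hence $\Phi$ grows at most quadratically and $\nabla\Phi$ at most linearly. This justifies each use of the two Gaussian facts and each differentiation under an expectation below.

**Lemma A.1** (Smoothing). *For all $z\in\mathbb R^d$ and $s\in\mathbb R$,*

$$\big|\mathbb E_v[v^\top\nabla\Phi(z+sv)]\big|\le H|s|,\qquad \big|\mathbb E_v\Phi(z+sv)-\Phi(z)\big|\le\tfrac12Hs^2.\tag{8}$$

*Proof.* Integration by parts gives

$$\frac d{ds}\mathbb E_v\Phi(z+sv)=\mathbb E_v[v^\top\nabla\Phi(z+sv)]=s\,\mathbb E_v\operatorname{Tr}\nabla^2\Phi(z+sv).$$

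The first bound follows from (3), and the second by integrating from $0$ to $s$. □

**Lemma A.2** (Size of the gradient). *For all $s\in\mathbb R$, we have $\mathbb E\|\nabla\Phi(su)\|^4\le21H^4s^4$.*

*Proof.* Write $V(u):=\nabla\Phi(su)$ and $m:=\mathbb EV$. The function $\psi(z):=\mathbb E_v\Phi(z+sv)-\Phi(z)$ has a $2H$-Lipschitz gradient, and $\nabla\psi(0)=m$. At $z=m/(2H)$, the second bound in (8) and Taylor's inequality give

$$Hs^2\ge\psi(z)-\psi(-z)\ge2m^\top z-2H\|z\|^2=\frac{\|m\|^2}{2H}.$$

Thus $\|m\|^2\le2H^2s^2$. The Jacobian of $V$ has Frobenius norm at most $H|s|$, so the gradient of $\|V\|^2$ has norm at most $2H|s|\|V\|$. Apply the Poincaré inequality first to the coordinates of $V$ and then to $\|V\|^2$:

$$\mathbb E\|V\|^2\le\|m\|^2+H^2s^2\le3H^2s^2,$$

$$\mathbb E\|V\|^4\le(\mathbb E\|V\|^2)^2+4H^2s^2\,\mathbb E\|V\|^2\le21H^4s^4.\qquad\square$$

The next lemma is the main step. Its first inequality is deterministic, so it can be evaluated at a random radius.

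**Lemma A.3** (Decoupling). *Let $Y_r:=\mathbb E_v\big[(u-v)^\top\nabla\Phi(r(u+v))\big]$, a continuous function of $(r,u)$. Then, for all $r,s\in\mathbb R$,*

$$\Big|\Phi(su)-\int_0^sY_r\,dr\Big|\le\tfrac32Hs^2\quad\text{for every value of }u,\qquad\text{and}\qquad\|Y_r\|_4\le6H|r|.\tag{9}$$

*Proof.* Since $u+v=(u-v)+2v$,

$$\frac d{dr}\mathbb E_v\Phi(ru+rv)=Y_r+2\,\mathbb E_v[v^\top\nabla\Phi(ru+rv)].$$

By (8) with $z=ru$, the last term is at most $2H|r|$ in absolute value. Hence $\int_0^sY_r\,dr$ is within $Hs^2$ of $\mathbb E_v\Phi(su+sv)$. By (8) with $z=su$, this in turn is within $Hs^2/2$ of $\Phi(su)$.

The vectors $u+v$ and $u-v$ are independent, each with law $\mathcal N(0,2I_d)$. Given $u+v$, the inner product in the definition of $Y_r$ is therefore a centered Gaussian with variance $2\|\nabla\Phi(r(u+v))\|^2$. Jensen's inequality and Lemma A.2 yield

$$\mathbb EY_r^4\le12\,\mathbb E\|\nabla\Phi(\sqrt2\,ru)\|^4\le1008H^4r^4\le(6Hr)^4.\qquad\square$$

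**Lemma A.4** (Fixed and random radii). *Let $s\in\mathbb R$, and let $\theta$ be a real random variable with $\|\theta\|_4<\infty$ that may depend on $u$ in any way. Then*

$$\|\Phi(su)\|_4\le\tfrac92Hs^2,\qquad\mathbb E|\Phi(\theta u)|\le6H\|\theta\|_4^2.\tag{10}$$

*Proof.* By (9) and Minkowski's inequality, $\|\Phi(su)\|_4\le\frac32Hs^2+3Hs^2$.

For the second bound we may assume $a:=\|\theta\|_4>0$. For $r\ne0$, put $Z_r:=|Y_r|/(6H|r|)$ and $w_r:=1+r^2/a^2$. The AM–GM inequality gives $Z_r\le\frac34w_r+\frac14Z_r^4w_r^{-3}$. Multiply by $|r|$, integrate between $0$ and $\theta$, and extend the second integral to the whole line:

$$\frac1{6H}\Big|\int_0^\theta Y_r\,dr\Big|\le\frac34\Big(\frac{\theta^2}2+\frac{\theta^4}{4a^2}\Big)+\frac14\int_{\mathbb R}|r|\,Z_r^4\,w_r^{-3}\,dr.$$

We have $\mathbb E\theta^2\le a^2$, $\mathbb E\theta^4=a^4$, $\mathbb EZ_r^4\le1$, and $\int_{\mathbb R}|r|w_r^{-3}dr=a^2/2$. So the right side has expectation at most $\frac9{16}a^2+\frac18a^2=\frac{11}{16}a^2$. Now (9) at $s=\theta$ gives

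$$\mathbb E|\Phi(\theta u)|\le\Big(\frac32+6\cdot\frac{11}{16}\Big)Ha^2\le6Ha^2.\qquad\square$$

It remains to insert (10) into one step of the method.

**Proposition A.5** (One-step descent). *Let Assumptions 3.2 and 3.3 hold, let $\nu>0$ and $0<h\le\frac1{100H}$, and set $R:=31\nu^2H^2+18Hh\sigma^2/\nu^2$. Then*

$$\mathbb E[f(x_{t+1})\mid\mathcal F_t]\le f(x_t)-\frac h2\|\nabla f(x_t)\|^2+hR.\tag{11}$$

*Proof.* Work conditionally on $\mathcal F_t$, with $x=x_t$, $u=u_t$, and $g:=\nabla f(x_t)$. Put

$$q:=g^\top u,\qquad\delta:=\frac{\Phi(\nu u)-\Phi(-\nu u)}{2\nu}.$$

By the definition of $\Phi$,

$$\tilde D_t=q+\delta+\frac{e_t}\nu,\qquad f(x_{t+1})=f(x_t)-hq\tilde D_t+\Phi(-h\tilde D_tu).\tag{12}$$

Since $q$ is Gaussian, $\|q\|_2=\|g\|$ and $\|q\|_4^2=\sqrt3\|g\|^2$. By (10), $\|\delta\|_2\le\|\delta\|_4\le\frac92\nu H$. By (4), $\mathbb E[qe_t]=0$ and $\|e_t\|_4\le\sigma$.

*First-order term.* The Cauchy–Schwarz and AM–GM inequalities give

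$$\mathbb E[q\tilde D_t]\ge\|g\|^2-\tfrac92\nu H\|g\|\ge\tfrac{13}{16}\|g\|^2-27\nu^2H^2.$$

*Second-order term.* Apply (10) with $\theta=-h\tilde D_t$, and use $\|\tilde D_t\|_4^2\le3\big(\|q\|_4^2+\|\delta\|_4^2+\|e_t/\nu\|_4^2\big)$ and $Hh\le\frac1{100}$:

$$\begin{aligned}\mathbb E|\Phi(-h\tilde D_tu)|&\le18Hh^2\Big(\sqrt3\|g\|^2+\tfrac{81}4\nu^2H^2+\frac{\sigma^2}{\nu^2}\Big)\\&\le\tfrac5{16}h\|g\|^2+4h\nu^2H^2+18Hh^2\frac{\sigma^2}{\nu^2}.\end{aligned}$$

Substituting both bounds into (12) proves (11). □

*Proof of Theorem 4.1.* Let $\Delta_t:=\mathbb E[f(x_t)-f^*]\ge0$. Subtract $f^*$ in (11), move the gradient term to the left, and take expectations of the two nonnegative sides:

$$\Delta_{t+1}+\frac h2\,\mathbb E\|\nabla f(x_t)\|^2\le\Delta_t+hR.\tag{13}$$

By induction, all terms are finite. Summing over $t<T$ shows that the average of $\mathbb E\|\nabla f(x_t)\|^2$ is at most $2\Delta_0/(hT)+2R$, which implies (5). □

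*Proof of Theorem 4.3.* The claim is trivial if $f$ is constant, so suppose it is not. A gradient step of size $1/H$ shows that $\|\nabla f(x)\|^2\le2H(f(x)-f^*)$. Together with (6), this forces $\mu\le H$, and so $0<\mu h<1$. By (6) and (13), $\Delta_{t+1}\le(1-\mu h)\Delta_t+hR$. Induction gives $\Delta_t\le(1-\mu h)^t\Delta_0+R/\mu$, which is (7). □

*Proof of Corollary 4.4.* The choices of $\nu$ and $h$ give

$$R=\frac\eta4+\frac{2232H^3h\sigma^2}\eta\le\frac\eta2.$$

Hence $2R\le\epsilon/2$ in case (i) and $R/\mu\le\epsilon/2$ in case (ii). For the stated $T$, the first term of (5) or (7) is also at most $\epsilon/2$, using $1-\mu h\le e^{-\mu h}$ in case (ii). □
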